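\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\inte{\mathop{\rm int}}
\def\gph{\mathop{\rm gph}}
\def\h{\hfill$\triangle$\medskip}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf REGRET-FREE VARIATIONAL TRAPS IN CONVEX GOAL SYSTEMS:\\
THRESHOLDS AT TWO AND FOUR GOALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} The variational principle of Bao, Mordukhovich and Soubeyran brings an agent with transitive variable preferences to a variational trap by one change that is worthwhile for the {\em initial} preferences. We ask when this change can be chosen worthwhile also for the preferences held {\em in the trap}, with ties allowed in the stability condition. We consider continuous convex goal systems, quasibounded from below, with compact sets of ways and continuously varying cones that share a solid subcone. Costs are measured by an equivalent, possibly asymmetric, norm on a Banach space of means. With one goal, a regret-free trap always exists. It exists for all such systems with at most two, or at most three, goals exactly when the space is reflexive. For any finite bound $m\ge4$ on the number of goals, the exact condition is reflexivity together with the Kadec--Klee property of the cost. For arbitrary Banach spaces of payoffs, it is finite dimensionality. With finitely many goals, any strict discount of past costs removes all restrictions on the space. Finally, regret-free traps of linear systems encode the fixed points of arbitrary Lipschitz self-maps of a cube. Hence locating such a trap within $\delta$, with $m\ge4$ goals, takes $\Omega(\delta^{3-m})$ deterministic preference queries in the worst case, while one query suffices for the original principle.}

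\section{Introduction and Motivations}

We begin by explaining which part of the variational principle for variable ordering structures calls for an improvement. We then review the related work and describe our results.

{\bf Variable Preferences and Regret.} Bao, Mordukhovich and Soubeyran \cite{bms} extended the Ekeland variational principle \cite{e74} (abbr.\ EVP) to {\em goal systems}. An agent chooses means $x$ and a way $\omega$ of using them, and is left with a vector $f(x,\omega)$ of unsatisfied needs. At the payoff $p$, the agent's preferences are described by a cone $K[p]$. A change of means costs $\gamma q(x,x')\xi$, where $q$ is a quasimetric, $\xi$ is a direction common to all the cones, and $\gamma=\varepsilon/\lambda>0$. Under completeness, compactness, closedness, boundedness and transitivity assumptions, \cite[Theorem~3.4]{bms} leads from any initial pair $(x_0,\omega_0)$ with payoff $f_0$ to a pair $(x_*,\omega_*)$ with payoff $f_*$ such that
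\begin{eqnarray}
f_*+\gamma q(x_0,x_*)\xi&\in&f_0-K[f_0],\label{old1}\\
f(x,\omega)+\gamma q(x_*,x)\xi&\notin&f_*-K[f_*]\quad\mbox{whenever }f(x,\omega)\ne f_*.\label{old2}
\end{eqnarray}
This pair is a {\em variational trap}: it is worthwhile to reach and not worthwhile to leave.

Two different cones appear here, and transitivity gives $K[f_*]\subset K[f_0]$. Thus each conclusion is stated with the cone that makes it weaker. When $f$ is continuous, one can use $K[f_0]$ in both, simply by freezing the preferences at the start. The statement in which variability really matters uses $K[f_*]$ in both. It says that the agent, having adopted the preferences of the trap, still approves of the move that led there. We call such a trap {\em regret-free}, and we ask how far the principle can be improved in this direction.

{\bf Variational Analysis.} Further principles for efficient points with variable structures were obtained in \cite{best,bms15}; see the overview in \cite[Section~3]{bmst}. The closest work is by Bao, Mordukhovich, Soubeyran and Tammer \cite{bmst}. They study the {\em efficiency} relation $p'\in p-K[p]$ and the {\em nondomination} relation $p'\in p-K[p']$, and derive sufficient conditions for {\em ex ante} and {\em ex post} traps. Our problem mixes the two relations. The trap must be reached by the second and be stable for the first, and only the first is assumed transitive. We are not aware of an earlier principle of this form. The demand that a choice be justified by the preferences it induces is familiar from the personal equilibria of K\H{o}szegi and Rabin \cite{kr}. On compact convex sets it can be met by Ky Fan's inequality \cite{fan}. The difficulty, as usual for the EVP, is the absence of compactness.

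The geometry of the space is known to enter another improvement of the EVP. Georgiev \cite{g88} obtained {\em strong} minima in every complete metric space at the price of an arbitrarily small loss. Suzuki \cite{s06,s10} showed that, for convex functions on Banach spaces, the version without loss characterizes reflexivity. Our results have a similar pattern, but they also depend on the number of goals.

{\bf Main Objectives and Contributions of the Paper.} Regret may be unavoidable on a segment if the payoff is nonconvex or the preferences are discontinuous, and ties must be tolerated in \eqref{old2}; see Example~\ref{ex0}. We therefore work with the convex goal systems specified by {\bf(C1)}--{\bf(C4)} below. For this class, Theorem~\ref{main} determines the Banach spaces of means on which regret-free traps always exist:
\begin{center}
\begin{tabular}{l|l}
bound on the number of goals&necessary and sufficient condition\\ \hline
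$1$&none\\
$2$ or $3$&reflexivity\\
$4,5,6,\ldots$&reflexivity and the Kadec--Klee property of the cost\\
$\infty$&finite dimensionality
\end{tabular}
\end{center}
So up to three goals the answer depends only on the topology of the space, while a fourth goal makes it depend on the particular cost. For symmetric costs, the condition in the third row is the drop property of the norm \cite{mo}. Theorem~\ref{disc} shows that discounting past costs removes the thresholds at two and four goals, but not the last one. Corollary~\ref{query} gives a lower bound on the information about preferences needed to find a regret-free trap.

{\bf Organization of the Paper.} Section~2 describes the model and defines regret-free traps. Section~3 contains the two variational principles, their proofs, and the matching counterexamples. Section~4 presents consequences for goal systems, and Section~5 concludes.

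\section{Goal Systems and Regret}
\subsection{Formalization of Convex Goal Systems}

All spaces are real. The space of {\em means} is a Banach space $X\ne\{0\}$ with a sublinear function $\nu$ such that $c_0\|x\|\le\nu(x)\le\|x\|$ for some $c_0>0$. Costs are given by the quasimetric $q(x,x'):=\nu(x'-x)$. We say that $\nu$ has the {\em Kadec--Klee property} if weak convergence of a sequence $x_n$ to $x$, together with $\nu(x_n)\to\nu(x)$, implies $\|x_n-x\|\to0$.

The {\em ways} lie in a compact subset $\overline\Omega$ of a Banach space $Y$, and $\Phi\subset X\times\overline\Omega$ is the set of feasible pairs $\phi=(x,\omega)$. The {\em payoffs} lie in a Banach space $P\ne\{0\}$, whose dimension is the {\em number of goals}. Given $f\colon\Phi\to P$, $K\colon P\rightrightarrows P$ and $\xi\in P$, put $\Theta_K:=\bigcap_{p\in P}K[p]$. We call $(\Phi,f,K,\xi)$ a {\em convex goal system} if the following hold.\vspace*{0.05in}

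{\bf(C1)} Each $K[p]$ is a closed, convex and pointed cone, and $\xi\in\inte\Theta_K$.

{\bf(C2)} If $p'\in p-K[p]$, then $K[p']\subset K[p]$.

{\bf(C3)} For each $v\in P$, the number $\sigma_p(v):=\min\{t\in\R\,|\;t\xi-v\in K[p]\}$ is continuous in $p$.

{\bf(C4)} The set $\Phi$ is nonempty, closed and convex. The mapping $f$ is continuous, $f(\Phi)\subset M+\Theta_K$ for a bounded set $M$, and $f$ is $\Theta_K$-convex:
$$
f(t\phi+(1-t)\phi')\in tf(\phi)+(1-t)f(\phi')-\Theta_K\quad\mbox{for }\phi,\phi'\in\Phi,\ t\in[0,1].
$$

Under {\bf(C1)}, condition {\bf(C2)} is equivalent to transitivity of the relation $p'\in p-K[p]$, which is hypothesis (H3) of \cite{bms}. Indeed, transitivity gives $p-p'+tk\in K[p]$ for $k\in K[p']$ and $t>0$, and we divide by $t\to\infty$. The converse follows from convexity of $K[p]$. Convex goal systems satisfy all the hypotheses of \cite[Theorem~3.4]{bms} with $\Theta=\Theta_K$, the length of $\xi$ being absorbed in $\gamma$.

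The function $\sigma_p$ is Gerstewitz's scalarization; see \cite[Theorem~2.3.1]{grtz} and, for variable cones, \cite{cy}. It is finite and sublinear, and
$$
\sigma_p(v+t\xi)=\sigma_p(v)+t,\qquad\{\sigma_p\le0\}=-K[p],\qquad\{\sigma_p<0\}=-\inte K[p].
$$
Hence $\sigma_p(v-k)\le\sigma_p(v)$ for $k\in\Theta_K$. Since $\xi\in\inte\Theta_K$, the functions $\sigma_p$ have a common Lipschitz constant, and so $\sigma_p(v)$ is jointly continuous. We call $K$ {\em Lipschitz} if $|\sigma_p(v)-\sigma_{p'}(v)|\le{\rm const}\,\|p-p'\|\,\|v\|$.

The {\em net loss} of a change from $\phi$ to $\phi'$, judged at the payoff $p$, is
$$
L_p^\gamma(\phi,\phi'):=\sigma_p\big(f(\phi')-f(\phi)\big)+\gamma q(x,x').
$$
It is jointly continuous, is convex in $\phi'$, vanishes for $\phi'=\phi$, and satisfies
\begin{equation}\label{tri}
L_p^\gamma(\phi,\phi'')\le L_p^\gamma(\phi,\phi')+L_p^\gamma(\phi',\phi'').
\end{equation}
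We omit the superscript when it equals $\gamma$, and write $t^+:=\max\{t,0\}$.

\subsection{Variational Traps without Regret}

\begin{Definition}{\bf(regret-free traps).} Let $\phi_0\in\Phi$, $f_0:=f(\phi_0)$, $\gamma>0$ and $\theta\in[0,1]$. A pair $\phi_*\in\Phi$ with payoff $f_*$ is a {\sc $\theta$-regret-free trap} from $\phi_0$ if
\begin{eqnarray}
f_*+\theta\gamma q(x_0,x_*)\xi&\in&f_0-K[f_*],\label{R}\\
f(x,\omega)+\gamma q(x_*,x)\xi&\notin&f_*-\inte K[f_*]\quad\mbox{for all }(x,\omega)\in\Phi.\label{S}
\end{eqnarray}
For $\theta=1$ it is called a {\sc regret-free trap}.
\end{Definition}

Equivalently, $L^{\theta\gamma}_{f_*}(\phi_0,\phi_*)\le0$ and $L_{f_*}(\phi_*,\cdot)\ge0$. By \eqref{tri}, {\em any $\phi_*$ that minimizes $L_{f(\phi_*)}(\phi_0,\cdot)$ is a regret-free trap}. Let us check that \eqref{R} does strengthen \eqref{old1}.

\begin{Proposition}{\bf(approval after a move implies approval before it).} Under {\bf(C1)}--{\bf(C3)}, the inclusion $v\in K[p]$ implies $v\in K[p+v]$. Consequently, \eqref{R} with $\theta=1$ implies \eqref{old1}.
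\end{Proposition}
{\bf Proof.} Let first $v\in\inte K[p]$. The function $\psi(t):=\sigma_{p+tv}(-v)$ is continuous on $[0,1]$, and $\psi(0)<0$. If $\psi(t)\le0$, then $K[p]\subset K[p+tv]$ by {\bf(C2)}, whence $\psi(t)\le\psi(0)$. So $\psi$ omits the interval $(\psi(0),0]$, and thus $\psi(1)<0$. In general, apply this to $v+\eta\xi$ and let $\eta\downarrow0$.

Now \eqref{R} gives $f_0-f_*\in K[f_*]$. Hence $f_0-f_*\in K[f_0]$, and $K[f_*]\subset K[f_0]$ by {\bf(C2)}. \h

\begin{Example}{\bf(continuity, convexity and ties).}\label{ex0} \rm Take a single way, $\Phi=[0,1]\subset\R$, $\nu=|\cdot|$, $x_0=0$, $\gamma=1$, $P=\R^2$ and $\xi=(1,0)$. For nonincreasing $n\colon\R\to[1/2,3]$, the cones $K[(s,y)]:=\{(s',v)\,|\;s'\ge n(s)|v|\}$ satisfy {\bf(C1)} and {\bf(C2)}, and $\sigma_{(s,y)}(s',v)=s'+n(s)|v|$.

{\bf(a)} Let $f(x)=(-2x,x)$, with $n=1/2$ on $(-1,\infty)$ and $n=3$ elsewhere. Then \eqref{S} fails for $x_*<1/2$, and \eqref{R} fails for $x_*\ge1/2$. So continuity of $K$ cannot be omitted.

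{\bf(b)} Let $f(x)=(-2x,\min\{x,1/2\})$, with $n$ continuous, $n=1/2$ on $[-1,\infty)$ and $n(-2)=3$. Only $x_*=1$ satisfies \eqref{S}, and $L_{f(1)}(0,1)=1/2$. So convexity of $f$ cannot be omitted.

{\bf(c)} Let $f$ be as in {\bf(a)}, with $n$ continuous and $n(0)=1<n(s)$ for $s<0$. Only $x_*=0$ satisfies \eqref{R} with $\theta=1$, and $L_{f(0)}(0,1)=0$. So the interior in \eqref{S} cannot be omitted.
\end{Example}

\section{Regret-Free Variational Principles for Variable Ordering Structures}

For $m\in\{1,2,\ldots\}\cup\{\infty\}$, say that $(X,\nu)$ has {\em property} ${\rm RF}(m)$ if every convex goal system with means in $(X,\nu)$ and $\dim P\le m$ has a regret-free trap for all $\phi_0\in\Phi$ and $\gamma>0$. For $m=\infty$, all Banach spaces $P$ are allowed.

\begin{Theorem}{\bf(exact range of the regret-free principle).}\label{main}
\begin{itemize}
\item[\bf(i)] ${\rm RF}(1)$ always holds.
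\item[\bf(ii)] For $m\in\{2,3\}$, ${\rm RF}(m)$ holds if and only if $X$ is reflexive.
\item[\bf(iii)] For $4\le m<\infty$, ${\rm RF}(m)$ holds if and only if $X$ is reflexive and $\nu$ has the Kadec--Klee property.
\item[\bf(iv)] ${\rm RF}(\infty)$ holds if and only if $\dim X<\infty$.
\end{itemize}
Whenever ${\rm RF}(m)$ fails, it fails for a system with a single way, bounded $\Phi$, and Lipschitz $f$ and $K$.
\end{Theorem}

\begin{Theorem}{\bf(regret-free principle with discounted past costs).}\label{disc} Every convex goal system with $\dim P<\infty$ has a $\theta$-regret-free trap for all $\phi_0\in\Phi$, $\gamma>0$ and $\theta\in[0,1)$. On the other hand, if $\dim X=\infty$, there is a convex goal system with $P=\R\times X$ and linear $f$ which, for some $\phi_0$ and $\gamma$, has no $\theta$-regret-free trap for any $\theta\in[0,1]$.
\end{Theorem}

The existence assertions are proved in Subsection~3.1 and the negative ones in Subsection~3.2.

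\subsection{Existence of Regret-Free Traps}

If $\dim P=1$, then $K\equiv\R_+\xi$, and Theorem~\ref{main}(i) is the scalar case of \eqref{old1} and \eqref{old2}. In all the other existence assertions, $P$ or $X$ is finite-dimensional, which we assume in this subsection. Fix $\phi_0$, $\gamma$ and $\theta\in(0,1]$; the case $\theta=0$ follows from any of these. Set
$$
\Phi_0:=\{\phi\in\Phi\,|\;L^{\theta\gamma}_{f_0}(\phi_0,\phi)\le0\},\qquad D:=\overline{\rm co}\,f(\Phi_0)\subset f_0-K[f_0].
$$
If $\dim P<\infty$, use closedness and pointedness of $K[f_0]$ to fix $\bar w\in P^*$ with $\bar w(k)\ge\|k\|$ for all $k\in K[f_0]$. We record three properties.\vspace*{0.05in}

$\bullet$ The set $\Phi_0$ is {\em closed, convex and bounded}. Boundedness holds because $\sigma_{f_0}(f(\cdot)-f_0)$ is bounded from below by {\bf(C4)}.

$\bullet$ The set $D$ is {\em compact}. If $\dim X<\infty$, then $\Phi_0$ is compact and Mazur's theorem applies. If $\dim P<\infty$, then $\|f_0-f(\phi)\|\le\bar w(f_0-f(\phi))\le\sup\bar w(f_0-M)$ on $\Phi_0$.

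$\bullet$ For $\phi_*\in\Phi_0$, {\em it suffices to verify \eqref{S} on $\Phi_0$}. Indeed, $K[f_*]\subset K[f_0]$ gives $L^{\theta\gamma}_{f_0}\le L_{f_*}$. By \eqref{tri}, every $\phi$ with $L_{f_*}(\phi_*,\phi)<0$ then lies in $\Phi_0$.\vspace*{0.05in}

The next lemma is a standard selection argument. Its use, including the iteration in the proof of Theorem~\ref{disc}, follows the idea of Georgiev's parametric principles \cite{g01,g05}.

\begin{Lemma}{\bf(continuous approximate minimizers).}\label{sel} Let $J\colon D\times\Phi_0\to\R$ be bounded, continuous and convex in $\phi$, and let the family $\{J(\cdot,\phi)\}_{\phi\in\Phi_0}$ be equicontinuous. For each continuous $u\colon D\to\Phi_0$ and $\delta>0$, there is a continuous $u'\colon D\to\Phi_0$ with
$$
J(p,u'(p))\le\min\Big\{J(p,u(p)),\ \inf_{\Phi_0}J(p,\cdot)+\delta\Big\}\quad\mbox{for all }p\in D.
$$
Moreover, $f(u'(p))=p$ for some $p\in D$.
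\end{Lemma}
{\bf Proof.} The function $j(p):=\inf_{\Phi_0}J(p,\cdot)$ is continuous. The open set $U:=\{p\,|\;J(p,u(p))<j(p)+\delta\}$ and the open sets
$$
U_\phi:=\big\{p\,\big|\;J(p,\phi)<\min\{J(p,u(p)),j(p)+\delta\}\big\},\quad\phi\in\Phi_0,
$$
cover $D$. Take a partition of unity $\chi,\chi_1,\ldots,\chi_l$ subordinate to a finite subcover $U,U_{\phi^1},\ldots,U_{\phi^l}$. By convexity, $u':=\chi u+\sum_i\chi_i\phi^i$ satisfies the inequality. The last assertion is Schauder's fixed point theorem for $f\circ u'\colon D\to D$. \h

Each function $J$ used below is bounded and satisfies the equicontinuity assumption, since $\sigma_p(z-z')$ is uniformly continuous in $(p,z,z')\in D^3$, $\nu$ is Lipschitz, and $\Phi_0$ is bounded.\vspace*{0.05in}

\noindent{\bf Proof of sufficiency in Theorem~\ref{main}(ii)--(iv).} Here $\theta=1$ and $X$ is reflexive. Any sequence $\phi_n=(x_n,\omega_n)\in\Phi_0$, $n\ge1$, has a subsequence along which
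\begin{equation}\label{lim}
x_n\to x_*\mbox{ weakly},\qquad\omega_n\to\omega_*,\qquad p_n:=f(\phi_n)\to p,\qquad q(x_0,x_n)\to r.
\end{equation}
The set $\{(\phi,z)\,|\;\phi\in\Phi_0,\ z\in f(\phi)+\Theta_K\}$ is closed and convex, hence weakly closed. Also, $\nu$ is weakly lower semicontinuous. Thus
\begin{equation}\label{defect}
\phi_*:=(x_*,\omega_*)\in\Phi_0,\qquad d:=p-f(\phi_*)\in\Theta_K,\qquad r\ge r_*:=q(x_0,x_*).
\end{equation}
The main task is to show that $d=0$, so that the limiting preferences are those of $\phi_*$.\vspace*{0.05in}

{\bf(A)} {\em Suppose that $\nu$ has the Kadec--Klee property.} This covers (iii) and (iv). Lemma~\ref{sel} with $J(p,\phi)=L_p(\phi_0,\phi)$, $u\equiv\phi_0$ and $\delta=1/n$ gives $\phi_n\in\Phi_0$ such that $L_{p_n}(\phi_0,\phi_n)\le L_{p_n}(\phi_0,\phi)+1/n$ on $\Phi_0$, where $p_n=f(\phi_n)$. Along a subsequence as in \eqref{lim}, we obtain
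\begin{equation}\label{limA}
\sigma_p(p-f_0)+\gamma r\le L_p(\phi_0,\phi)\quad\mbox{for all }\phi\in\Phi_0.
\end{equation}
Take $\phi=\phi_*$. Since $\sigma_p(f(\phi_*)-f_0)\le\sigma_p(p-f_0)$ by \eqref{defect}, we get $r=r_*$. The Kadec--Klee property, applied to $x_n-x_0$, gives $x_n\to x_*$ in norm. So $p=f(\phi_*)$, and \eqref{limA} says that $\phi_*$ minimizes $L_{f(\phi_*)}(\phi_0,\cdot)$ on $\Phi_0$. Hence $\phi_*$ is a regret-free trap.\vspace*{0.05in}

{\bf(B)} {\em Suppose that $\dim P\le3$.} Now we cannot count on norm convergence of the means, and we use a penalized problem instead. Put $a(\phi):=f(\phi)-f_0+\gamma q(x_0,x)\xi$. This mapping is $\Theta_K$-convex, and $L_p(\phi_0,\phi)=\sigma_p(a(\phi))$. Lemma~\ref{sel} with $J(p,\phi)=\bar w(f(\phi))+n\,\sigma_p(a(\phi))^+$ gives $\phi_n\in\Phi_0$ such that, with $p_n=f(\phi_n)$, $a_n:=a(\phi_n)$ and $\kappa_n:=n\,\sigma_{p_n}(a_n)^+$,
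\begin{equation}\label{pen}
\bar w(p_n)+\kappa_n\le\bar w(f(\phi))+n\,\sigma_{p_n}(a(\phi))^++1/n\quad\mbox{for all }\phi\in\Phi_0.
\end{equation}
Taking $\phi=\phi_0$ shows that $\{\kappa_n\}$ is bounded. Let $n$ run along a subsequence as in \eqref{lim}. Then $a_n\to\bar a:=p-f_0+\gamma r\xi$, and with $b:=a(\phi_*)$ we have
\begin{equation}\label{abk}
k:=\bar a-b=d+\gamma(r-r_*)\xi\in\Theta_K,\qquad\sigma_p(b)\le\sigma_p(\bar a)\le0.
\end{equation}

{\em Case 1: $\sigma_p(a(\hat\phi))<0$ for some $\hat\phi\in\Phi_0$.} If $\sigma_p(a(\phi))<0$, the penalty on the right of \eqref{pen} vanishes for large $n$. Therefore
\begin{equation}\label{slater}
\bar w(p)\le\bar w(f(\phi))\quad\mbox{whenever }\phi\in\Phi_0\mbox{ and }L_p(\phi_0,\phi)<0.
\end{equation}
By \eqref{abk} and convexity, this applies to $(1-t)\phi_*+t\hat\phi$ for $t\in(0,1]$. Letting $t\downarrow0$ gives $\|d\|\le\bar w(d)\le0$. So $p=f(\phi_*)$, and \eqref{R} follows from \eqref{abk}. Suppose that $L_p(\phi_*,\phi)<0$ for some $\phi\in\Phi_0$. Then $L_p(\phi_0,\phi)<0$ by \eqref{tri}, while $p-f(\phi)\in\inte K[p]\subset K[f_0]\setminus\{0\}$. This contradicts \eqref{slater} and proves \eqref{S}.

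{\em Case 2: $\sigma_p(a(\phi))\ge0$ for all $\phi\in\Phi_0$.} By \eqref{abk}, $\phi_*$ minimizes $L_p(\phi_0,\cdot)$ on $\Phi_0$, so it remains to prove that $d=0$. Suppose that $d\ne0$. Then $k\ne0$ by pointedness.

The convex set $a(\Phi_0)+\Theta_K$ misses $-\inte K[p]$. Separation yields $w\in P^*$ with $w(\xi)=1$ that is nonnegative on $K[p]$ and on $a(\Phi_0)$. Hence $0\le w(b)\le w(b)+w(k)=w(\bar a)\le0$, and so $\bar a,b,k\in\ker w$. We claim that there are $\alpha_n\to1$ with
\begin{equation}\label{key}
\sigma_{p_n}(b)\le\alpha_n\,\sigma_{p_n}(a_n)^+\quad\mbox{for large }n.
\end{equation}
If $\bar a=tk$ for some $t\in\R$, then $t\le0$, because $\bar a\in-K[p]$ and $K[p]$ is pointed. Thus $b=(t-1)k\in-\Theta_K$, and \eqref{key} holds with $\alpha_n=1$. Otherwise $\bar a,k,\xi$ are linearly independent. {\em Since $\dim P\le3$, they form a basis of $P$.} So do $a_n,k,\xi$ for large $n$, and we can write
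$$
b=\alpha_na_n-\beta_nk-\tau_n\xi\quad\mbox{with }\alpha_n\to1,\ \beta_n\to1.
$$
Applying $w$ gives $\tau_n=\alpha_nw(a_n)\ge0$ for large $n$. Hence $b\in\alpha_na_n-\Theta_K$, which proves \eqref{key}.

Now put $\phi=\phi_*$ in \eqref{pen} and use \eqref{key}:
$$
\bar w\big(p_n-f(\phi_*)\big)\le(\alpha_n-1)\kappa_n+1/n\to0.
$$
Thus $\|d\|\le\bar w(d)\le0$, a contradiction. \h

\noindent{\bf Proof of existence in Theorem~\ref{disc}.} Let $\dim P<\infty$ and $0<\theta<1$. Put $\gamma_n:=\gamma-2^{-n}(1-\theta)\gamma$, so that $\gamma_0=\theta\gamma$. Start with $u_0\equiv\phi_0$. Given $u_n$, obtain $u_{n+1}$ from Lemma~\ref{sel} with $J(p,\phi)=L^{\gamma_n}_p(u_n(p),\phi)$, $u=u_n$ and $\delta=4^{-n}$. By the lemma and \eqref{tri}, for all $p\in D$ and $\phi\in\Phi_0$,
\begin{equation}\label{iter}
L^{\gamma_n}_p(u_n(p),u_{n+1}(p))\le0,\qquad L^{\gamma_n}_p(u_{n+1}(p),\phi)\ge-4^{-n}.
\end{equation}
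Summing the first inequalities gives $L_p^{\theta\gamma}(\phi_0,u_n(p))\le0$. Write $u_n(p)=(x_n(p),\omega_n(p))$. Comparing the first inequality for $n+1$ with the second for $\phi=u_{n+2}(p)$, we get
$$
(\gamma_{n+1}-\gamma_n)\,q(x_{n+1}(p),x_{n+2}(p))\le4^{-n}.
$$
Hence $x_n(\cdot)$ converges uniformly to a continuous mapping $x(\cdot)$.

By Lemma~\ref{sel}, there are $p_n\in D$ with $f(u_n(p_n))=p_n$. Along a subsequence, $p_n\to p$ and $\omega_n(p_n)\to\omega_*$. Then $u_n(p_n)\to\phi_*:=(x(p),\omega_*)\in\Phi_0$ in norm, and $f(\phi_*)=p$. Passing to the limit gives $L_p^{\theta\gamma}(\phi_0,\phi_*)\le0$ and, by \eqref{iter}, $L_p(\phi_*,\cdot)\ge0$ on $\Phi_0$. \h

\subsection{Goal Systems without Regret-Free Traps}

The obstacle to counterexamples is that transitivity must hold on the whole payoff space. The next result overcomes it. We prescribe the cones on one hyperplane, and let them shrink across it fast enough to dominate their variation along it.

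Throughout this subsection there is a single way, $\gamma=1$ and $x_0=0$. We use the following data:

$\bullet$ a functional $\ell\in X^*$, a nonempty closed bounded convex set $B\subset\{\ell=1\}$, and the closed convex set $\Phi:=\{\tau u\,|\;\tau\in[0,1],\ u\in B\}$;

$\bullet$ a Banach space $H$, the space $P:=\R\times H$ with the sum norm, the direction $\xi:=(1,0)$, and a Lipschitz, positively homogeneous mapping $f=(g,h)\colon X\to\R\times H$;

$\bullet$ sublinear functions $\overline N$ and $N_p$, $p\in P$, on $H$ such that for some constant $c$
\begin{equation}\label{N}
\|v\|\le N_p(v)\le\overline N(v)\le c\|v\|,\qquad|N_p(v)-N_{p'}(v)|\le c\|p-p'\|\,\|v\|.
\end{equation}
Put $\Psi_p(x):=g(x)+N_p(h(x))+\nu(x)$ and $\overline\Theta:=\{(s,v)\in P\,|\;s\ge\overline N(-v)\}$.

\begin{Proposition}{\bf(transitive realization).}\label{real} Suppose that:

{\bf(A1)} $f$ is $\overline\Theta$-convex;

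{\bf(A2)} $g\le-1$ and $\|h\|\ge1$ on $B$;

{\bf(A3)} $\inf_B\Psi_p=0$ for every $p\in P$.\\
Then there is a Lipschitz structure $K$ for which $(\Phi,f,K,\xi)$ is a convex goal system and the following hold for all $x\in\Phi$, with $p=f(x)$.
\begin{itemize}
\item[\bf(i)] If $g(x)>-1$, then $x$ violates \eqref{S}.
\item[\bf(ii)] If $g(x)\le-1$, then $L_p(0,x)\ge\Psi_p(x)$. The inequality is strict if $g(x)<-1$ and $\overline N\ge2N_p$.
\item[\bf(iii)] If $g(x)=-1$, then $L_p(0,\cdot)=\Psi_p$ on $\Phi$.
\end{itemize}
In particular, every regret-free trap $x$ satisfies $g(x)\le-1$ and $\Psi_{f(x)}(x)\le0$.
\end{Proposition}
{\bf Proof.} For $p=(s,y)$, put $E_p:=\exp(-3c(s+1))\,N_p$ and
$$
\widehat N_p(v):=\max\Big\{\tfrac12\|v\|,\ \inf_{z\in H}\big[E_p(z)+\overline N(v-z)\big]\Big\},\qquad K[p]:=\big\{(t,v)\,\big|\;t\ge\widehat N_p(-v)\big\}.
$$
The function $\widehat N_p$ is sublinear, and $\frac12\|\cdot\|\le\widehat N_p\le\overline N$. So $K[p]$ is a closed, convex and pointed cone containing $\overline\Theta$, and $\xi\in\inte\overline\Theta$. This gives {\bf(C1)} and, with {\bf(A1)}, also {\bf(C4)}. Moreover, $\sigma_p(t,v)=t+\widehat N_p(v)$.

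By \eqref{N}, $N_p\le\exp(c\|p-p'\|)N_{p'}$. Hence $\widehat N_p\le\exp(4c\|p-p'\|)\widehat N_{p'}$, and therefore
$$
|\widehat N_p(v)-\widehat N_{p'}(v)|\le4c^2\|p-p'\|\,\|v\|.
$$
So $K$ is Lipschitz. If $p'=(s',y')\in p-K[p]$, then $s-s'\ge\frac12\|y-y'\|$, whence $\|p-p'\|\le3(s-s')$. It follows that $E_p\le E_{p'}$, and so $\widehat N_p\le\widehat N_{p'}$. This is {\bf(C2)}.

To prove (i), let $x=\tau u'$ with $u'\in B$ and $g(x)>-1$. Then $\tau<1$ by {\bf(A2)}, and $\widehat N_p\le(1-\eta)N_p$ for some $\eta>0$. By {\bf(A3)}, pick $u\in B$ with $\Psi_p(u)<\eta$, and put $t:=1-\tau$. Then $x+tu\in\Phi$. Convexity and homogeneity give $f(x+tu)\in f(x)+tf(u)-\overline\Theta$. Since $N_p(h(u))\ge1$,
$$
L_p(x,x+tu)\le t\big[g(u)+\widehat N_p(h(u))+\nu(u)\big]\le t\big[\Psi_p(u)-\eta\big]<0.
$$

If $s\le-1$, both $E_p$ and $\overline N$ majorize $N_p$, so $\widehat N_p\ge N_p$ by subadditivity. For $s=-1$, the choice $z=v$ gives equality. If $s<-1$ and $\overline N\ge2N_p$, the same argument gives $\widehat N_p\ge(1+\eta)N_p$ for some $\eta>0$. As $h(x)\ne0$ for $x\in\Phi\setminus\{0\}$, this proves (ii) and (iii). \h

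The following three examples complete the proofs of Theorems~\ref{main} and \ref{disc}.

\begin{Example}{\bf(two goals without reflexivity).} \rm James' theorem \cite{j64} states that a closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. So if $X$ is not reflexive, some $\ell\in X^*$ has the unattained supremum $1$ on $\{\nu\le1\}$. Take
$$
B:=\{\ell=1,\ \nu\le2\},\qquad H:=\R,\qquad f:=(-2\ell,\ell),\qquad N_p=\overline N:=|\cdot|.
$$
Then $\Psi_p=\nu-\ell$ has infimum $0$ on $B$ and is positive off the origin. By Proposition~\ref{real}, there is no regret-free trap. Thus ${\rm RF}(2)$ fails.
\end{Example}

\begin{Example}{\bf(four goals without the Kadec--Klee property).}\label{ex4} \rm Suppose that $x_n\to e$ weakly, $\nu(x_n)\to\nu(e)$, and $\inf_n\|x_n-e\|>0$. Then $e\ne0$, and we scale so that $\nu(e)=1$. Choose $\ell\in X^*$ with $\ell\le\nu$ and $\ell(e)=1$. For large $n$, put $e_n:=x_n/\ell(x_n)$. Then $\nu(e_n)\to1$, and $z_n:=e_n-e\in\ker\ell$ is weakly null and bounded away from zero.

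By the Bessaga--Pe\l czy\'nski selection principle \cite{bp}, such a sequence has a basic subsequence, whose coefficient functionals are uniformly bounded. After relabeling, we may assume that $\{z_n\}_{n\ge1}$ is basic and that $\nu(e_n)\le1+4^{-n}/128$. Extend the coefficient functionals to $X$ and subtract multiples of $\ell$. This gives a bounded sequence $z_n^*\in X^*$ with $z_n^*(e)=0$ and $z_n^*(e_j)=\delta_{nj}$. Define
$$
B:=\overline{\rm co}\,\{e,e_1,e_2,\ldots\},\qquad\alpha:=\sum_{n\ge1}4^{-n}z_n^*,\qquad\beta:=\sum_{n\ge1}2^{-n}z_n^*,\qquad\mu:=\sup_{n\ge1}z_n^*.
$$
The function $\mu$ is sublinear and Lipschitz. On $B$ we have $\nu\ge\ell=1$, $z_n^*\ge0$ and $\sum_nz_n^*\le1$. Hence $\alpha\in[0,\frac14]$, $\beta\in[0,\frac12]$ and $\mu\in[0,1]$ there. For $t\in[0,\frac14]$, put
$$
G_t:=\nu+\alpha-2t\beta,\qquad\rho(t):=\inf_BG_t.
$$
Then $\rho$ is $1$-Lipschitz and $0\le\rho(t)\le G_t(e)=1$.\vspace*{0.05in}

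{\em Claim: no $u\in B$ minimizes $G_t$ on $B$ for $t=(\frac14-\mu(u))^+$.}\vspace*{0.05in}

Suppose that $u$ does. If $t=0$, then $\nu(u)+\alpha(u)\le1$. This forces $\alpha(u)=0$, so $\mu(u)=0$ and $t=\frac14$, a contradiction. If $t>0$, choose $n$ with $2^{-n-1}<t\le2^{-n}$. For some $j\in\{n,n+1\}$ we have $|2^{-j}-t|\le t/3$, and so
$$
G_t(e_j)-1+t^2=\nu(e_j)-1+(2^{-j}-t)^2\le\frac{t^2}{72}+\frac{t^2}9=\frac{t^2}8.
$$
For $i\notin\{n,n+1\}$ we have $|2^{-i}-t|\ge t/2$, and so
$$
G_t(u)-1+t^2\ge\sum_iz_i^*(u)(2^{-i}-t)^2+\Big(1-\sum_iz_i^*(u)\Big)t^2\ge\big(1-z_n^*(u)-z_{n+1}^*(u)\big)\frac{t^2}4.
$$
Since $G_t(u)\le G_t(e_j)$, we get $z_n^*(u)+z_{n+1}^*(u)\ge\frac12$. Thus $\mu(u)\ge\frac14$, which contradicts $t>0$ and proves the claim.

Now take $H:=\R^3$ with the sum norm, $g:=\alpha+\mu-5\ell$ and $h:=(\ell,\beta,\mu)$. For $p=(s,y)\in\R\times\R^3$, define
$$
t(p):=\Big(\frac14-\frac{y_3^+}{\max\{y_1,1/5\}}\Big)^+,\qquad N_p(v):=\max\big\{\big(5-\rho(t(p))\big)v_1-2t(p)v_2-v_3,\ \|v\|\big\},
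$$
and $\overline N:=\sup_pN_p$. The function $t(\cdot)$ is Lipschitz, so \eqref{N} holds. Since $\overline N(0,0,-1)=1$, the vector $k:=(1,0,0,1)$ lies in $\overline\Theta$. The mapping $f-\mu k$ is linear, which gives {\bf(A1)}. On $B$ we have $-5\le g\le-3$ and $1\le\|h\|\le\frac52$, which gives {\bf(A2)}. For $v=h(u)$ with $u\in B$, the first entry in the maximum is at least $\frac{11}4>\|v\|$. Therefore
$$
\Psi_p(u)=G_{t(p)}(u)-\rho(t(p))\quad\mbox{for all }u\in B,
$$
and {\bf(A3)} follows.

By Proposition~\ref{real}, a regret-free trap $x=\tau u$ would satisfy $g(x)\le-1$, hence $\tau\ge\frac15$ and $t(f(x))=(\frac14-\mu(u))^+$. It would also satisfy $\Psi_{f(x)}(u)\le0$, contrary to the claim. Thus ${\rm RF}(4)$ fails.
\end{Example}

\begin{Example}{\bf(traps as fixed points, and infinitely many goals).}\label{exT} \rm Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and let $B:=\{e+z\,|\;z\in\ker\ell,\ \|z\|\le1\}$. Let $T\colon B\to B$ be any Lipschitz mapping, and let $A\ge2$. Take $H:=X$ and $f(x):=(-4\ell(x),x)$. The mapping
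$$
\pi(s,y):=e+\frac{y-\ell(y)e}{\max\{1/4,\ \ell(y),\ \|y-\ell(y)e\|\}}
$$
is Lipschitz from $P$ to $B$, and $\pi(f(\tau u))=u$ for $u\in B$ and $\tau\ge\frac14$. With $b_p:=T(\pi(p))$, put
$$
N_p(v):=\max\big\{(4-\nu(b_p))\ell(v)+A\|v-\ell(v)b_p\|,\ \|v\|\big\},\qquad\overline N:=(8+6A)\|\cdot\|.
$$
Then \eqref{N}, {\bf(A1)} and {\bf(A2)} hold, and $\overline N\ge2N_p$. For $v=u\in B$, the first entry in the maximum is at least $2\ge\|u\|$. Hence
\begin{equation}\label{psiT}
\Psi_p(u)=\nu(u)-\nu(b_p)+A\|u-b_p\|\ge\|u-b_p\|,\qquad\Psi_p(b_p)=0,
\end{equation}
which gives {\bf(A3)}. For the system provided by Proposition~\ref{real}, we claim that
\begin{equation}\label{fix}
\{\mbox{regret-free traps from }0\}=\{u/4\,|\;u\in B,\ Tu=u\}.
\end{equation}
Indeed, if $\tau u$ satisfies \eqref{S}, then $\tau\ge\frac14$ by Proposition~\ref{real}(i), and so $b_{f(\tau u)}=Tu$. By Proposition~\ref{real}(ii) and \eqref{psiT}, condition \eqref{R} with $\theta=1$ then forces $\tau=\frac14$ and $Tu=u$. Conversely, if $Tu=u$, then $x=u/4$ minimizes $L_{f(x)}(0,\cdot)$ by Proposition~\ref{real}(iii) and \eqref{psiT}.

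Let now $\dim X=\infty$. Benyamini and Sternfeld \cite{bs} proved that the unit ball of every infinite-dimensional normed space has a Lipschitz self-map $T$ with $\inf_u\|Tu-u\|>0$. Take such a map on $B$, and choose $A\ge2$ with $A\inf_u\|Tu-u\|>2$. Every $x=\tau u$ satisfying \eqref{S} then has
$$
\sigma_{f(x)}\big(f(x)-f(0)\big)\ge\Psi_{f(x)}(x)-\nu(x)=\tau\big(A\|u-Tu\|-\nu(Tu)\big)>0.
$$
So \eqref{R} fails for every $\theta\in[0,1]$. This proves the remaining assertions of Theorems~\ref{main} and \ref{disc}.
\end{Example}

\section{Applications to Goal Systems}
\subsection{What the Number of Goals Changes}

{\bf(A) Three goals versus four.} With the usual norms, Hilbert spaces and the spaces $L^p$, $1<p<\infty$, have property ${\rm RF}(m)$ for every finite $m$, since they are uniformly convex. The spaces $\ell^1$ and $C[0,1]$ have it only for $m=1$. Consider now $\ell^2$ with the cost
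$$
\nu(x):=\max\Big\{|x_1|,\ \Big(\sum_{n\ge2}x_n^2\Big)^{1/2}\Big\}.
$$
This cost describes two groups of means that are adjusted in parallel, the slower adjustment determining the total. The sums of the first and the $n$th unit vectors show that the Kadec--Klee property fails. So with this cost every convex goal system with at most three goals has a regret-free trap, while some system with four goals has none.

The four-goal system is an ordinary convex multiobjective program. Complete the vector $k$ of Example~\ref{ex4} to a basis of $\R^4$ contained in $\overline\Theta$. In these coordinates every $K[p]$ contains $\R^4_+$, three goals are linear, and the fourth is convex.\\[1ex]
{\bf(B) Forgetting sunk costs.} Theorem~\ref{disc} shows that, in a convex goal system with finitely many goals, regret can be avoided by forgetting any positive fraction of the cost already paid. With infinitely many goals even complete forgetting may not help. In the last part of Example~\ref{exT}, the agent at any stable position no longer regards its payoff as an improvement on the initial one.

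\subsection{When an Adaptive Problem Becomes an Equilibrium Problem}

The authors of \cite{bms} contrast their dynamic approach with static equilibrium theory of the Walrasian type, whose existence theorem is equivalent to Brouwer's \cite{u}. Once regret is excluded, the trap problem itself contains Brouwer's problem.

To quantify this, let a {\em preference query} at $p$ return the whole cone $K[p]$, all other data being known. For a convex goal system, one query is enough to obtain \eqref{old1} and \eqref{old2}. Indeed, a trap for the constant cone $K[f_0]$ is also one for $K$, because $K[f_*]\subset K[f_0]$.

We use the following theorem of Chen and Deng \cite{cd}, which sharpens that of Hirsch, Papadimitriou and Vavasis \cite{hpv}. For fixed $n\ge2$ and a sufficiently large fixed $\Lambda$, any deterministic algorithm that finds $u$ with $\|Tu-u\|_\infty\le\delta$ for every $\Lambda$-Lipschitz self-map $T$ of an $n$-dimensional cube needs $\Omega(\delta^{1-n})$ evaluations of $T$ in the worst case as $\delta\downarrow0$.

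\begin{Corollary}{\bf(lower bound for avoiding regret).}\label{query} Fix $m\ge4$, and let $X=\R^{m-1}$ with $\nu=\|\cdot\|_\infty$. There are a polytope $\Phi\ni0$, a linear mapping $f\colon X\to\R^m$, a direction $\xi$, and a family of uniformly Lipschitz structures $K$ satisfying {\bf(C1)}--{\bf(C3)} with the following property. Any deterministic algorithm that, for each $K$ in the family, finds a point within $\delta$ of a regret-free trap from $0$ with $\gamma=1$ makes $\Omega(\delta^{3-m})$ preference queries in the worst case.
\end{Corollary}
{\bf Proof.} Use Example~\ref{exT} with $e=(1,0,\ldots,0)$, $\ell(x)=x_1$ and $A=2$. Then $B=\{1\}\times[-1,1]^{m-2}$. Let $T$ range over the $\Lambda$-Lipschitz self-maps of $B$. The constant $c$ in \eqref{N} can be chosen independently of $T$, and then $K[p]$ is determined by the single value $T(\pi(p))$.

Suppose that $x$ is within $\delta$ of a regret-free trap. By \eqref{fix}, a point $u\in B$ nearest to $4x$ is within $8\delta$ of a fixed point of $T$. So $\|Tu-u\|_\infty\le8(\Lambda+1)\delta$, and it remains to apply the cited bound with $n=m-2$. \h

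\section{Conclusion}

For convex goal systems, and with ties allowed in the stability condition, Theorem~\ref{main} identifies exactly the spaces of means on which the initial cone in the principle of \cite{bms} can always be replaced by the final one. The answer changes at two goals, at four goals, and at infinitely many. Two questions remain. Property ${\rm RF}(\infty)$ concerns all payoff spaces at once, and we have not classified the individual pairs of infinite-dimensional spaces $X$ and $P$ for which the principle holds. We also do not know whether the exponent in Corollary~\ref{query} is optimal.

\end{document}
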